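# Fredholm Backstepping for Plants with a Single Rational Polynomial Kernel: An Exact Well-Posedness Test and a Degree Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping design is studied for a first-order hyperbolic equation with polynomial coefficients, whose non-local term has one polynomial kernel on the whole square. The Fredholm kernel equations are shown to be solvable exactly when an explicit matrix pair satisfies the Kalman rank condition. Their solution is then available in closed form, and the inverse transformation has polynomial kernels. For rational coefficients, transcendence theory reduces solvability to an identity that is checked in polynomial time. Whenever the equations are solvable, the Sum-of-Squares design certifies stability at a degree polynomial in the bit size and the magnitude of the coefficients. Stabilizability is also decided in polynomial time for a parabolic equation with constant reactivity, a single polynomial kernel and rational data. Examples show that the test fails for real data, and that extending the method to different kernels on the two triangles meets an open problem of number theory.

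## I. INTRODUCTION

Backstepping designs a boundary controller for a Partial Differential Equation (PDE) by mapping the plant to a stable target through an integral transformation [2], [3]. It requires (i) a solution of the equations for the transformation kernel and (ii) invertibility of the transformation. For the classical strict-feedback plants, the Volterra structure provides both. For Partial Integro-Differential Equations (PIDEs) whose non-local terms cover the whole domain, a Fredholm transformation is needed, and the kernel equations may have no solution.

Solutions have been obtained for small coefficients [4] and for special separable structures [5]. For a first-order hyperbolic PIDE, Coron, Hu and Olive [6] removed the smallness condition: an invertible transformation exists if the plant is exactly controllable. Controllability is in turn related to the Fattorini–Hautus test [6], [7]. Controllability or spectral hypotheses also underlie later Fredholm designs [8], [9] and their quantitative versions [10]. The test, however, asks whether certain transcendental functions have a common zero. Numerical evaluation cannot establish that they do, and it gives no advance bound on the precision needed to establish that they do not.

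Ascencio, Astolfi and Parisini [1] proposed to compute polynomial kernels by Sum-of-Squares (SOS) optimization, for plants with polynomial coefficients. They assume that the kernel equations are well-posed, and their stability condition involves the inverse transformation. This leaves three questions: how to check the assumption, how to ensure invertibility, and which polynomial degree suffices.

This article answers the three questions for the hyperbolic plant of [1] when its two non-local kernels are the same polynomial, with no smallness condition.

(i) For real coefficients, solvability is a Kalman rank condition and the solution is explicit (Proposition 3). A residual below an explicit threshold implies invertibility and stability (Proposition 5).

(ii) For rational coefficients, well-posedness is decided in polynomial time. If it holds, the SOS program of [1] certifies stability at a degree polynomial in the bit size and the magnitude of the data (Theorem 3, the main result).

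(iii) For rational data and a single polynomial kernel, the uncontrollable modes are also computed exactly for a parabolic plant with constant reactivity, and for fully actuated constant-coefficient systems of any order (Propositions 1 and 2).

The mechanism is that the plant operator preserves a finite-dimensional space of polynomials. This forces the uncontrollable modes to be algebraic numbers, at which the values of the exponential are well understood. The Lindemann–Weierstrass theorem has been used before for exact computation with delay systems [11] and for finite-dimensional reachability [12], and that idea is borrowed here. To the best of the author's knowledge, no exact decision procedure or a priori degree bound was available for Fredholm backstepping with polynomial kernels of arbitrary degree and size.

For plants with two different kernels, the closed form still yields stabilizing controllers by approximation, under the well-posedness assumption of [1] (Corollary 1). Deciding well-posedness for those plants remains open.

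Section II collects the background. Section III treats parabolic and coupled systems, and Section IV the hyperbolic PIDE. Section V gives examples and Section VI concludes.

## II. PRELIMINARIES

### A. Notation

The triangles $\{0\le y\le x\le1\}$ and $\{0\le x\le y\le 1\}$ are denoted by $\Omega_L$ and $\Omega_U$. The symbol $\|\cdot\|$ is the $\mathcal L^2$-norm or the induced norm, $\|\cdot\|_2$ is the Hilbert–Schmidt norm, and $\langle z,u\rangle=\int_0^1z^\top u\,dx$. The derivative is $\partial$, the identity is $\mathbb I$, and $\mathrm{ev}\,u=u(0)$.

The space of polynomials of degree less than $n$ is $\mathcal P$, with the $\mathcal L^2$-norm and the basis $p_j=x^j/j!$, $0\le j<n$. For systems, its elements are vector-valued. Spaces are complexified when eigenvalues are discussed. Linear functionals on $\mathcal P$ are written as row vectors.

For a plant with rational data, $\tau\ge n$ is the number of bits in the list of all its coefficients, zeros included. The letter $C$ denotes absolute constants.

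### B. Transcendence of the Exponential

**Theorem 1** (Lindemann–Weierstrass [13]). *If $r_1,\dots,r_k$ are distinct algebraic numbers, then $e^{r_1},\dots,e^{r_k}$ are linearly independent over the algebraic numbers. In particular, $e^r$ is transcendental for algebraic $r\neq0$.*

Let $\mathrm{ht}$ be the absolute logarithmic Weil height. The next statement is a weakened form of the main theorem of [14].

**Theorem 2** (Nesterenko–Waldschmidt). *Let $Z\ge2$, and let $\theta\ne0$ and $\xi$ belong to a number field of degree at most $Z$. If $|\theta|,\mathrm{ht}(\theta),\mathrm{ht}(\xi)\le Z$, then $|e^\theta-\xi|\ge\exp(-Z^C)$.*

Three standard facts are also used [15, Ch. 3]. The height of a root of a non-zero rational polynomial is polynomially bounded in the bit size of that polynomial. The height of a sum, product or quotient of two numbers is at most the sum of their heights plus $\log2$. A non-zero algebraic $\xi$ of degree at most $n$ satisfies Liouville's inequality $|\xi|\ge e^{-n\,\mathrm{ht}(\xi)}$.

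### C. Definitions and Technical Results

The plants considered have the form $u_t=\mathbb Au$ on $[0,1]$, with $u(x,t)\in\mathbb R^N$ and

$$\mathbb A=\mathbb D+\mathbb B,\qquad \mathbb D=\sum_{j=0}^qC_j\partial^j,\qquad \mathbb Bu=f\,u(0)+\mathbb Hu,\qquad \mathbb Hu=\int_0^1h(\cdot,y)u(y)\,dy. \tag{1}$$

Here $q\ge1$, the matrices $C_j$ are constant, and $C_q$ is invertible. The functions $f$ and $h$ are polynomials of degree less than $n$ in each variable. Thus $\mathbb B$ takes values in $\mathcal P$, and $\mathbb A$ maps $\mathcal P$ into itself. The restriction
$$\mathbf A=\mathbb A|_{\mathcal P}$$
is a finite matrix, which is rational when the data are rational.

Let $\mathcal X$ be the space of smooth functions that satisfy the unactuated boundary conditions. Two cases occur. In the *fully actuated* case every boundary condition has its own input, and $\mathcal X=\mathcal C^\infty([0,1];\mathbb C^N)$. In the other case $\mathcal X$ is defined by $u(0)=0$.

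A number $\mu\in\mathbb C$ is an *uncontrollable mode* if some non-zero $z\in\mathcal L^2$ satisfies
$$\langle z,(\mathbb A-\mu)u\rangle=0\qquad\forall u\in\mathcal X. \tag{2}$$
In that case $\frac{d}{dt}\langle z,u\rangle=\mu\langle z,u\rangle$ for every input. The Fattorini–Hautus test requires that there be no such mode.

**Lemma 1.** *Let $\mathcal V_\mu=\{u\in\mathcal X:(\mathbb D-\mu)u\in\mathcal P\}$, a finite-dimensional space. Then $\mu$ is an uncontrollable mode if and only if $\mathbb A-\mu:\mathcal V_\mu\to\mathcal P$ is not onto.*

*Proof.* Let $\mathbb J_\mu v$ solve $(\mathbb D-\mu)u=v$ with zero Cauchy data at $x=0$. It belongs to $\mathcal X$ for smooth $v$.

Suppose that $z\neq0$ satisfies (2), and let $\ell$ be the restriction of $\langle z,\cdot\rangle$ to $\mathcal P$. Then $\ell$ annihilates $(\mathbb A-\mu)\mathcal V_\mu$. Taking $u=\mathbb J_\mu v$ in (2) gives
$$\langle z,v\rangle=-\ell\,\mathbb B\mathbb J_\mu v, \tag{3}$$
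so $\ell\ne0$.

Conversely, let $\ell\ne0$ annihilate $(\mathbb A-\mu)\mathcal V_\mu$, and define $z\in\mathcal L^2$ by (3). For $v\in\mathcal P$ one has $\mathbb J_\mu v\in\mathcal V_\mu$, hence $\langle z,v\rangle=\ell v$. In particular $z\ne0$. Every $u\in\mathcal X$ can be written as $\mathbb J_\mu v+u_0$, with $u_0\in\mathcal X$ and $(\mathbb D-\mu)u_0=0$. Therefore
$$\langle z,(\mathbb A-\mu)u\rangle=\langle z,v\rangle+\ell\,\mathbb B\mathbb J_\mu v+\ell(\mathbb A-\mu)u_0=0.\qquad\blacksquare$$

## III. PARABOLIC PIDE AND COUPLED SYSTEMS

### A. Problem Setting

Consider the scalar non-strict feedback plant
$$u_t=\epsilon u_{xx}+\lambda u+\int_0^1h(x,y)u(y,t)\,dy,\qquad u(0,t)=0,\quad u(1,t)=U(t), \tag{4}$$
with constants $\epsilon>0$ and $\lambda$, and polynomial $h$. By the Fattorini criterion for parabolic systems [16], (4) is exponentially stabilizable in $\mathcal L^2$ if and only if it has no uncontrollable mode with $\operatorname{Re}\mu\ge0$.

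### B. Stabilizability as an Algebraic Problem

**Proposition 1.** *Let the data of (4) be rational. Its uncontrollable modes are exactly the roots of a non-zero rational polynomial that is computable in time polynomial in $\tau$. Stabilizability of (4) is decidable in polynomial time.*

*Proof.* For $\mu=\lambda$, the space $\mathcal V_\mu$ consists of the polynomials of degree less than $n+2$ that vanish at $0$. Lemma 1 is then a rank test on a rational matrix.

Let $\mu=\lambda+\epsilon r^2$ with $r\ne0$. Now $\mathcal V_\mu$ is the kernel of $\mathrm{ev}$ in $\mathcal P\oplus\operatorname{span}\{e^{rx},e^{-rx}\}$. Integration by parts gives
$$\mathbb H[e^{r\,\cdot}]=e^rv_1(r)-v_0(r),\qquad v_i(r)=\sum_{j<n}\frac{(-1)^j}{r^{j+1}}\,\partial_y^jh(\cdot,i).$$
By Lemma 1, $\mu$ is uncontrollable if and only if some non-zero row $(\ell,c)$ satisfies $(\ell,c)\mathbf M(r,e^r)=0$, where
$$\mathbf M(r,X)=\begin{bmatrix}\mathbf A-\lambda-\epsilon r^2& Xv_1(r)-v_0(r)&X^{-1}v_1(-r)-v_0(-r)\\-\mathrm{ev}&-1&-1\end{bmatrix}.$$

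Any such $r$ is algebraic. This is clear if $\mu$ is an eigenvalue of $\mathbf A$. Otherwise $c\neq0$, and one may take $c=1$ and $\ell=\mathrm{ev}\,(\mathbf A-\lambda-\epsilon r^2)^{-1}$. The functions $a(r)=1+\ell v_0(r)$ and $b(r)=\ell v_1(r)$ then belong to $\mathbb Q(r)$. The last two columns read $e^{\pm r}b(\pm r)=a(\pm r)$, and their product gives
$$a(r)a(-r)-b(r)b(-r)=0.$$
The left side is a rational function over $\mathbb Q$ that tends to $1$ at infinity. Hence its zeros are algebraic.

The $n+2$ maximal minors of $\mathbf M$ are Laurent polynomials in $X$, with coefficients in $\mathbb Q[r,r^{-1}]$. By Theorem 1, for algebraic $r\ne0$ they vanish at $X=e^r$ only if all these coefficients vanish. The converse is immediate. Thus the modes $\mu\ne\lambda$ correspond exactly to the roots of the greatest common divisor $D(r)$ of the coefficients, with powers of $r$ removed. The polynomial $D$ is non-zero, since all modes are algebraic.

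The required polynomial is the resultant in $r$ of $D(r)$ and $\mu-\lambda-\epsilon r^2$, multiplied by $\mu-\lambda$ if $\lambda$ is a mode. Determinants in two variables, univariate greatest common divisors, resultants and Hurwitz determinants over $\mathbb Q$ are all computable in polynomial time. $\blacksquare$

### C. Fully Actuated Systems

The next result covers, for instance, coupled transport equations with non-zero speeds and all inflows actuated, and coupled reaction-advection-diffusion equations actuated at both ends.

**Proposition 2.** *For a fully actuated plant (1), every uncontrollable mode is an eigenvalue of $\mathbf A$. For rational data, there is an algorithm that lists these modes exactly.*

*Proof.* Here $\mathcal P\subset\mathcal V_\mu$, so the first claim follows from Lemma 1.

Let $\mu$ be an eigenvalue of the rational matrix $\mathbf A$. The space $\mathcal V_\mu$ is the solution space of $\partial^n(\mathbb D-\mu)u=0$, a system with constant algebraic coefficients. Its Jordan form provides a basis of exponential polynomials with algebraic coefficients and exponents. In this basis every entry of $\mathbb A-\mu$, and hence every minor, is a computable finite sum $\sum a_re^r$ with algebraic $a_r$ and distinct algebraic $r$. By Theorem 1, such a sum is zero exactly when every $a_r$ is zero. This decides the rank condition of Lemma 1. $\blacksquare$

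## IV. HYPERBOLIC PIDE AND THE FREDHOLM OPERATOR

### A. Problem Setting

The hyperbolic plant of [1], [4] is
$$u_t=u_x+f(x)u(0,t)+\int_0^1h(x,y)u(y,t)\,dy,\qquad u(1,t)=U(t), \tag{5}$$
where $h=h_1$ on $\Omega_L$ and $h=h_2$ on $\Omega_U$. The facts recalled in this subsection hold for continuous $f,h_1,h_2$.

A *transformation kernel* $K$ is a pair $P\in\mathcal C^1(\Omega_L)$, $Q\in\mathcal C^1(\Omega_U)$. It defines
$$w=\mathbb Tu=u-\int_0^1K(\cdot,y)u(y)\,dy,\qquad U(t)=\int_0^1P(1,y)u(y,t)\,dy. \tag{6}$$
Write $h^y=h(\cdot,y)$. Integration by parts gives, for $u\in\mathcal C^1$,
$$\mathbb T\mathbb Au-\partial\mathbb Tu=\delta_0u(0)-\delta_3u(1)+\mathbb Eu, \tag{7}$$
where $\mathbb E$ is the integral operator with kernel $\delta$ and
$$\delta_0=P(x,0)+(\mathbb Tf)(x),\qquad \delta=K_x+K_y+(\mathbb Th^y)(x),\qquad \delta_3=Q(x,1). \tag{8}$$

The *Kernel-PIDE* is $\delta_0=\delta=\delta_3=0$. It is *well-posed* if it has a unique solution and the resulting $\mathbb T$ is invertible on $\mathcal L^2$. The closed loop is then equivalent to $w_t=w_x$, $w(1,t)=0$, and its state vanishes for $t\ge1$.

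Call $K$ *admissible* if $\delta_0=\delta_3=0$, and define its residual by
$$\gamma(K)=\|\delta\|_{\mathcal L^2(\Omega_L)}+\|\delta\|_{\mathcal L^2(\Omega_U)}.$$
Suppose that $K$ is admissible and that $\mathbb T^{-1}-\mathbb I$ exists, with kernels $R$ on $\Omega_L$ and $S$ on $\Omega_U$. The stability certificate of [1], in strict form, is
$$\gamma(K)\,(1+\|R\|+\|S\|)<e^{-1}. \tag{9}$$
It implies exponential stability, because $V=\int_0^1e^{2x}w^2dx$ satisfies $\dot V\le-2(1-e\|\mathbb E\mathbb T^{-1}\|)V$.

**In the rest of this section, except in Corollary 1, $f$ is a polynomial and $h_1=h_2=h$ is a single polynomial**, both of degree less than $n$ in each variable. Their magnitude is $M=\|f\|+\|h\|$.

### B. Kernel-PIDE as a Kalman Rank Problem

Define $\mathbf W:\mathcal P\to\mathcal P$ and $\mathbf g\in\mathcal P$ by
$$\mathbf Wp=p+\int_0^1\!\!\int_0^t p(y)\,e^{(t-y)\mathbf A}h^t\,dy\,dt,\qquad \mathbf g=\mathbf Wp_{n-1}. \tag{10}$$

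**Proposition 3.** *For real coefficients, the following are equivalent:*

*(a) the Kernel-PIDE has a solution;*

*(b) the pair $(\mathbf A,\mathbf g)$ is controllable;*

*(c) the plant (5) has no uncontrollable mode.*

*In that case $\mathbf W$ is invertible and the solution is unique. With $m_0=\mathrm{ev}\,\mathbf W^{-1}$ and $m(x)=m_0e^{x\mathbf A}$, it is*
$$P(x,y)=-m(x-y)f-\int_0^ym(x-y+t)h^t\,dt,\qquad Q(x,y)=\int_y^1m(x-y+t)h^t\,dt. \tag{11}$$

*Proof.* If $p(0)=0$, integration by parts in $y$ gives
$$\mathbf Wp'=p'+\mathbb Hp+\mathbf A(\mathbf Wp-p)=\mathbf A\mathbf Wp.$$
Thus, in the basis $p_0,\dots,p_{n-1}$, the map $\mathbf W$ is the Kalman matrix
$$\mathbf W=[\mathbf A^{n-1}\mathbf g,\ \dots,\ \mathbf A\mathbf g,\ \mathbf g]. \tag{12}$$

(a)⇒(b). Given a solution, define the row $m(x)$ by $m(x)p=(\mathbb Tp)(x)$ for $p\in\mathcal P$. By (7), $m'=m\mathbf A$, so $m(x)=m_0e^{x\mathbf A}$ for some $m_0$. The Kernel-PIDE reads
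$$P(x,0)=-m(x)f,\qquad K_x+K_y=-m(x)h^y,\qquad Q(x,1)=0.$$
Integration along the lines $x-y=\text{const}$ gives (11). At $x=0$,
$$m_0p=p(0)-\int_0^1Q(0,y)p(y)\,dy,$$
which is the equation $m_0\mathbf W=\mathrm{ev}$.

By (12), $m_0\mathbf A^j\mathbf g$ equals $0$ for $j<n-1$ and $1$ for $j=n-1$. The Hankel matrix $(m_0\mathbf A^{i+j}\mathbf g)_{0\le i,j<n}$ is therefore invertible, so the vectors $\mathbf A^j\mathbf g$, $j<n$, are independent. This proves (b), the formula and uniqueness.

(b)⇒(a). Define $K$ by (11), and put $\eta(x)p=(\mathbb Tp)(x)-m(x)p$. Then $\delta_0=\eta f$, $\delta=\eta h^y$ and $\delta_3=0$. Restricting (7) to $\mathcal P$ and subtracting $m\mathbf A-m'=0$ gives
$$\eta\mathbf A-\eta'=\eta(\mathbf A-\partial).$$
Hence $\eta'=\eta\,\partial$, a linear ODE for the row $\eta$. Since $m_0\mathbf W=\mathrm{ev}$ means $\eta(0)=0$, it follows that $\eta=0$. All residuals vanish.

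(b)⇔(c). Let $u_\mu(x)=\int_0^xe^{\mu(x-y)}p_{n-1}(y)\,dy$. This function vanishes to order exactly $n$ at $0$, so it is not in $\mathcal P$. Since $\dim\mathcal V_\mu=n+1$, one has $\mathcal V_\mu=\mathcal P\oplus\mathbb Cu_\mu$. Set
$$\varphi(\mu)=(\mathbb A-\mu)u_\mu=p_{n-1}+\int_0^1u_\mu(t)h^t\,dt. \tag{13}$$
By Lemma 1, $\mu$ is uncontrollable exactly when some $\ell\neq0$ satisfies $\ell\mathbf A=\mu\ell$ and $\ell\varphi(\mu)=0$. For a left eigenvector, (10) gives $\ell\varphi(\mu)=\ell\mathbf g$. This is the Hautus test for $(\mathbf A,\mathbf g)$. $\blacksquare$

The row $m_0$ is the one that appears in Ackermann's pole-placement formula [17].

The vector $\mathbf g$ is in general transcendental, but its transcendental part can be isolated. Since $\mu^nu_\mu(t)=e^{\mu t}-\sum_{j<n}(\mu t)^j/j!$, integration by parts in (13) gives
$$\mu^{2n}\varphi(\mu)=\alpha(\mu)+\beta(\mu)e^\mu,\qquad\beta(\mu)=\sum_{j<n}(-1)^j\mu^{n-1-j}\partial_y^jh(\cdot,1),$$
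where $\alpha$ is a $\mathcal P$-valued polynomial of degree at most $2n$. Write
$$e^\mu=\Pi(\mu)+\mu^{2n+1}E(\mu),$$
with $\Pi$ the Taylor polynomial of degree $2n$ and $E$ entire. Then $\varphi=\varphi_0+\mu\beta E$, where $\varphi_0=(\alpha+\beta\Pi)/\mu^{2n}$. The function $\varphi_0$ is both rational and entire, so it is a polynomial.

For a $\mathcal P$-valued series $v=\sum\mu^kv_k$, let $v[\mathbf A]=\sum\mathbf A^kv_k$. Since $\mathbf g=\varphi[\mathbf A]$,
$$\mathbf g=\mathbf g_0+E(\mathbf A)\mathbf g_1,\qquad \mathbf g_0=\varphi_0[\mathbf A],\qquad \mathbf g_1=\mathbf A\,\beta[\mathbf A]. \tag{14}$$
Replacing $E(\mathbf A)$ by a scalar indeterminate defines the *test polynomial*
$$\Theta(X)=\det\big[\mathbf A^{n-1}(\mathbf g_0+X\mathbf g_1),\ \dots,\ \mathbf g_0+X\mathbf g_1\big]. \tag{15}$$

**Proposition 4.** *Let $f$ and $h$ have rational coefficients, and put $\Lambda=2+\tau+M$. The Kernel-PIDE has a solution if and only if $\Theta\not\equiv0$. This is decidable in time polynomial in $\tau$. If it holds, then*
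$$\|m_0\|+\sup|K|\le\exp(\Lambda^C). \tag{16}$$

*Proof.* The matrices $\mathbf A,\mathbf g_0,\mathbf g_1$ are rational and computable in polynomial time. Since $\deg\Theta\le n$, the condition $\Theta\not\equiv0$ is decided by the $n+1$ determinants $\Theta(0),\dots,\Theta(n)$.

If $\mathbf A$ has an eigenspace of dimension greater than one, no single-input pair $(\mathbf A,\mathbf c)$ is controllable, and both conditions fail. Otherwise, choose for each eigenvalue $\mu$ a left eigenvector $\ell$ with entries in $\mathbb Q(\mu)$. By the Hautus test:

- $(\mathbf A,\mathbf g)$ is controllable if and only if $\ell\mathbf g_0+E(\mu)\ell\mathbf g_1\ne0$ for every $\mu$;
- $\Theta\not\equiv0$ if and only if $(\ell\mathbf g_0,\ell\mathbf g_1)\neq(0,0)$ for every $\mu$.

For $\mu=0$ these conditions agree, because $\ell\mathbf g_1=0$. For $\mu\ne0$ they agree because $E(\mu)$ is transcendental, by Theorem 1. Proposition 3 gives the equivalence.

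For (16), note that $\sup|p|\le n\|p\|$ on $\mathcal P$, by the Legendre expansion. Markov's inequality then gives $\|p'\|\le2n^3\|p\|$. Hence
$$\|\mathbf A\|\le2n^3+nM,\qquad\|\mathbf W\|\le1+Me^{\|\mathbf A\|},\qquad\|m_0\|\le\frac{n\|\mathbf W\|^{n-1}}{|\det\mathbf W|}. \tag{17}$$
It remains to bound $|\det\mathbf W|$ from below.

Choose $j\in\{0,\dots,n\}$ with $\Theta(j)\ne0$. Then $\mathbf c=\mathbf g_0+j\mathbf g_1$ is a cyclic vector of $\mathbf A$. Thus $\mathbf g_i=\pi_i(\mathbf A)\mathbf c$ for rational polynomials $\pi_0,\pi_1$ of degree less than $n$. Their bit size is at most $\Lambda^C$, by Cramer's rule. With $\Phi=\pi_0+E\pi_1$, equation (14) becomes $\mathbf g=\Phi(\mathbf A)\mathbf c$, and (12) yields
$$\det\mathbf W=\Theta(j)\prod_\mu\Phi(\mu).$$
The product runs over the $n$ eigenvalues of $\mathbf A$, with multiplicity, and every factor is non-zero. Each eigenvalue has degree at most $n$, and its height and modulus are at most $\Lambda^C$.

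If $\mu=0$ or $\pi_1(\mu)=0$, then $\Phi(\mu)$ is an element of $\mathbb Q(\mu)$ of height at most $\Lambda^C$. Liouville's inequality gives $|\Phi(\mu)|\ge\exp(-\Lambda^C)$. Otherwise,
$$\Phi(\mu)=\frac{\pi_1(\mu)}{\mu^{2n+1}}\,(e^\mu-\xi),\qquad\xi=\Pi(\mu)-\mu^{2n+1}\frac{\pi_0(\mu)}{\pi_1(\mu)}.$$
The prefactor and $\xi$ lie in $\mathbb Q(\mu)$ and have height at most $\Lambda^C$. Liouville's inequality and Theorem 2 give a lower bound of the same form.

Also $|\Theta(j)|\ge\exp(-\Lambda^C)$, so $|\det\mathbf W|\ge\exp(-\Lambda^C)$. Now (17) and (11) imply (16). $\blacksquare$

### C. Exact Inverse Transformation

Write $\det(\mu-\mathbf A)=\sum_{j=0}^n\chi_j\mu^j$ and $\operatorname{adj}(\mu-\mathbf A)=\sum_{j<n}\mathbf B_j\mu^j$, and let $(\mathbb Jw)(x)=\int_0^xw$. By analogy with the classical controller form [17], define
$$\mathbb S=\mathbb I+\sum_{j<n}(\chi_j\mathbb I+\mathbf B_j\mathbb H)\,\mathbb J^{n-j},\qquad s=1+\|\mathbb S-\mathbb I\|_2. \tag{18}$$
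This operator exists whether or not the Kernel-PIDE is solvable. On each triangle, the kernel of $\mathbb S-\mathbb I$ is a polynomial of degree at most $3n-2$. For rational data its coefficients are rational and computable in polynomial time, so $s\le\exp(\Lambda^C)$.

**Proposition 5.** *For real coefficients, every admissible $K$ satisfies*
$$\|\mathbb T\mathbb S-\mathbb I\|_2\le s\,\gamma(K). \tag{19}$$
*Consequently:*

*(i) if $K$ solves the Kernel-PIDE, then $\mathbb T^{-1}=\mathbb S$, so solvability and well-posedness coincide;*

*(ii) if $\gamma(K)<1/s$, then $\mathbb T$ is invertible and the Kernel-PIDE is well-posed;*

*(iii) if $\gamma(K)\le1/(6s)$, then the certificate (9) holds.*

*Proof.* The matrices $\mathbf B_j$ commute with $\mathbf A$ and satisfy $\mathbf B_{j-1}-\mathbf A\mathbf B_j=\chi_j\mathbb I$ for $0\le j\le n$, with $\mathbf B_{-1}=\mathbf B_n=0$. For smooth $v$, put
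$$\Sigma(v)=\sum_{j=0}^n\chi_jv^{(j)}+\sum_{j<n}\mathbf B_j\mathbb Bv^{(j)}.$$
Since $\mathbb A=\partial+\mathbb B$ and the second sum lies in $\mathcal P$,
$$\mathbb A\Sigma(v)=\sum_{j=0}^n\chi_jv^{(j+1)}+\sum_{j=0}^n(\chi_j\mathbb I+\mathbf A\mathbf B_j)\mathbb Bv^{(j)}=\Sigma(v').$$
For $v\in\mathcal P$ one has $\mathbb Bv^{(j)}=\mathbf Av^{(j)}-v^{(j+1)}$, and the same recursion gives $\Sigma(v)=0$. Thus $\Sigma(v)$ depends only on $w=v^{(n)}$. The choice $v=\mathbb J^nw$ shows that it equals $\mathbb Sw$. Therefore
$$\mathbb A\mathbb Sw=\mathbb Sw'\qquad\text{for all smooth }w. \tag{20}$$

Let $Y$ be the kernel of $\mathbb I-\mathbb T\mathbb S$, which is $\mathcal C^1$ on each triangle. By (7) and (20),
$$\mathbb T\mathbb S\,\partial-\partial\,\mathbb T\mathbb S=\mathbb E\mathbb S.$$
The left side can also be computed from (7), applied to $Y$ with $f=h=0$. The right side contains no boundary evaluations. Hence $Y$ vanishes on the side $y=0$ of $\Omega_L$ and on the side $y=1$ of $\Omega_U$, and $Y_x+Y_y$ is the kernel of $\mathbb E\mathbb S$. Integration along the lines $x-y=\text{const}$ and the Cauchy–Schwarz inequality give
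$$\|Y\|\le\|\mathbb E\mathbb S\|_2\le s\,\gamma(K),$$
which is (19).

If $s\gamma(K)<1$, then $\mathbb T\mathbb S$ is invertible. Both factors are compact perturbations of the identity, so both are invertible. The case $\gamma(K)=0$, with the uniqueness in Proposition 3, proves (i).

For (ii), let $z$ satisfy (2). By (20), $\langle z,\mathbb S(w'-\mu w)\rangle=0$ for all smooth $w$. Every smooth function has the form $w'-\mu w$, and $\mathbb S$ is invertible, so $z=0$. Proposition 3 and (i) give well-posedness.

For (iii), the identity $\mathbb T^{-1}=\mathbb S(\mathbb T\mathbb S)^{-1}$ and (19) give $\|\mathbb T^{-1}-\mathbb I\|_2\le s-1+s/5$. Hence $1+\|R\|+\|S\|\le6\sqrt2\,s/5$. The left side of (9) is then at most $\sqrt2/5<e^{-1}$. $\blacksquare$

The estimate (19) also carries the closed form over to plants with $h_1\ne h_2$.

**Corollary 1.** *Let $f$ be a polynomial and $h_1,h_2$ be continuous, and suppose that the Kernel-PIDE of (5) is well-posed. Let $h_{(i)}$ be polynomials converging to $h$ in $\mathcal L^2([0,1]^2)$. For all large $i$, the kernel (11) of the plant $(f,h_{(i)})$ exists, and its feedback exponentially stabilizes (5).*

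*Proof.* Let $K_*$ and $\mathbb T_*$ be the exact kernel and transformation of (5). The functions $\delta_0$ and $\delta_3$ do not involve $h$. So $K_*$ is admissible for the $i$-th plant, with residual $\gamma_i\to0$. Let $\mathbb S_i$ and $s_i$ be given by (18) for that plant. By (19),
$$\|\mathbb S_i-\mathbb T_*^{-1}\|_2\le\|\mathbb T_*^{-1}\|\,\gamma_is_i .$$
It follows first that $s_i$ is bounded, and then that $\mathbb S_i\to\mathbb T_*^{-1}$.

By Proposition 5, the Kernel-PIDE of the $i$-th plant is well-posed for large $i$, and its transformation $\mathbb T_i=\mathbb S_i^{-1}$ stays bounded. Its kernel is admissible for (5), with residual at most $\sqrt2\,\|\mathbb T_i\|\,\|h-h_{(i)}\|\to0$. Since $s_i$ is bounded, (9) holds for large $i$. $\blacksquare$

### D. Degree Bound for the Convex Optimization Problem

Let $\gamma_d^*$ be the minimum of $\gamma(K)$ over admissible kernels with $P,Q$ polynomials of degree at most $d$, or $+\infty$ if there is none.

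For even $d$, this is the value of the SOS program of [1, Sec. IV-B]. That program minimizes $\gamma_1+\gamma_2$ under constraints which imply $\|\delta_i\|\le\gamma_i$, where $\delta_1,\delta_2$ are the restrictions of $\delta$ to the two triangles. Conversely, the choice $\gamma_i=\|\delta_i\|$ is feasible. Take zero multipliers and the auxiliary polynomials $T_i=2\gamma_i-\delta_i^2/\gamma_i$, or $T_i=0$ if $\gamma_i=0$. These have zero mean, and they turn the constraint matrices into squares. The optimal kernels of the program are therefore the minimizers of $\gamma$.

**Proposition 6.** *For real coefficients, if the Kernel-PIDE is solvable and $d\ge6\|\mathbf A\|+3n+1$, then*
$$\gamma_d^*\le8d^2(1+M)^2\,\|m_0\|\,2^{3n+1-d}. \tag{21}$$

*Proof.* Let $k=d-3n-1$, and let $\hat m$ be the Taylor polynomial of $m$ of degree $k$. On $[0,1]$,
$$\|m(x)-\hat m(x)\|\le\|m_0\|\sum_{j>k}(e\|\mathbf A\|/j)^j\le\rho:=2^{-k}\|m_0\|.$$
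Substitute $\hat m$ for $m$ in (11). This gives a polynomial kernel $\hat K$ of degree at most $k+n$, with $|\hat K-K|\le M\rho$. Its residuals are $\delta_3=0$, $\delta_0=\eta f$ and $\delta=\eta h^y$, where $\eta(x)p=(\hat{\mathbb T}p)(x)-\hat m(x)p$. Since $\|\eta(x)\|\le(1+M)\rho$, both $\sup|\delta_0|$ and $\|\delta\|$ are at most $(1+M)^2\rho$. Moreover, $\delta_0$ is a polynomial of degree at most $k+2n$.

To remove $\delta_0$, let $L_j$ be the Legendre polynomials on $[0,1]$ with $L_j(1)=1$, and put
$$\omega=(-1)^n(L_n-L_{n+1})/2.$$
Then $\omega\perp\mathcal P$, $\omega(0)=1$, $\omega(1)=0$ and $|\omega|\le1$. By (8), the kernel $\hat K-\delta_0(x)\omega(y)$ is admissible. Its degree is at most $d$, and its interior residual is $\delta-\delta_0'(x)\omega(y)-\delta_0(x)\omega'(y)$.

By Markov's inequality, this residual has norm at most $(1+4d^2)(1+M)^2\rho$. The sum of its norms on the two triangles is at most $\sqrt2$ times as large, which gives (21). $\blacksquare$

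**Theorem 3.** *Consider (5) with polynomials $f$ and $h_1=h_2=h$ having rational coefficients, and let $\Lambda=2+\tau+M$. There is an absolute constant $C$ such that exactly one of the following cases holds. Which one holds is decidable in time polynomial in $\tau$.*

*(i) $\Theta\equiv0$. The plant has an uncontrollable mode, the Kernel-PIDE has no solution, and $\gamma_d^*\ge1/s$ for every $d$.*

*(ii) $\Theta\not\equiv0$. The Kernel-PIDE is well-posed, with solution (11) and inverse transformation (18). For every even $d\ge\Lambda^C$, every optimal kernel of the SOS program defines an invertible transformation, satisfies (9), and gives an exponentially stabilizing feedback (6).*

*In case (ii), a stabilizing polynomial gain with rational coefficients is computable in time polynomial in $\Lambda$.*

*Proof.* The alternative and its decidability follow from Propositions 3 and 4. The lower bound in (i) follows from Proposition 5(ii), and well-posedness in (ii) from Proposition 5(i).

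In case (ii), $\|\mathbf A\|\le\Lambda^C$, while $\|m_0\|$ and $s$ are at most $\exp(\Lambda^C)$. After enlarging $C$, (21) gives $\gamma_d^*\le1/(6s)$ for all $d\ge\Lambda^C$. Proposition 5(ii) and (iii) then apply to every minimizer.

For the last claim, let $\bar s=2+\|\mathbb S-\mathbb I\|_2^2$. This is a rational number with $s\le\bar s\le\exp(\Lambda^C)$. For $d=3n+1,3n+2,\dots$, minimize $\|\delta\|^2$ over admissible kernels of degree at most $d$. Such kernels exist by the construction in Proposition 6. Each step is a rational least-squares problem with linear equality constraints and $O(d^2)$ unknowns, and it is solved exactly in time polynomial in $d+\tau$.

Stop when $72\bar s^2\|\delta\|^2\le1$, which implies $\gamma\le1/(6s)$. By (21), this happens for some $d\le\Lambda^C$, with $C$ enlarged once more. $\blacksquare$

## V. EXAMPLES

### A. Hyperbolic PIDE with Constant Coefficients

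Let $f$ and $h$ be constants, so that $n=1$ and $\mathbf A=a:=f+h$. Then
$$\mathbf g=1+h\,\frac{e^a-1-a}{a^2},\qquad \Theta(X)=1+\frac h2+ahX,$$
where the fraction is $1/2$ at $a=0$. The Kernel-PIDE is unsolvable exactly on the curve
$$h=-\frac{a^2}{e^a-1-a},\qquad f=a-h,\qquad a\in\mathbb R.$$
In contrast, $\Theta\equiv0$ only at $(f,h)=(2,-2)$. Thus the Kernel-PIDE is well-posed for all rational constants, however large, with this single exception. Every other point of the curve shows that Proposition 4 fails for real data.

The dependence of the degree on $\tau$ cannot be dropped from the statement $\gamma_d^*\le1/(6s)$. Take rational plants converging to a point of the curve with $a\neq0$. Suppose that admissible kernels of a fixed degree satisfy $\gamma\le1/(6s)$ along a subsequence.

If these kernels are bounded, a limit kernel contradicts Proposition 5(ii). If they are unbounded, normalization and passage to a limit give a non-zero polynomial kernel with
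$$P(x,0)=-fm,\qquad K_x+K_y=-hm,\qquad Q(x,1)=0,\qquad m(x)=-\int_0^1K(x,y)\,dy.$$
These equations imply $m'=am$. Since $m$ is a polynomial, $m=0$, and hence $K=0$, a contradiction. The required degree therefore tends to infinity while $n$ and $M$ stay bounded.

### B. Different Kernels on the Two Triangles

Let $f=0$, $h_1=c$ and $h_2=-2c$, with
$$c=\frac{(\log2)^2+\pi^2}{3}.$$
The function $z(y)=2^y\sin\pi y$ vanishes at both ends and satisfies
$$-z'+c\int_y^1z-2c\int_0^yz=-(2\log2)\,z.$$
Indeed, the derivative of this identity is $z''-(2\log2)z'+3cz=0$, and its value at $y=0$ is $c\int_0^1z=\pi$. Hence the transcendental number $-2\log2$ is an uncontrollable mode.

Consequently, a proof that uncontrollable modes are algebraic for all rational constants $h_1\ne h_2$ would show that $(\log2)^2+\pi^2$ is irrational. This irrationality would follow from a conjecture of Diaz [18], and to the author's knowledge it is open.

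## VI. CONCLUSIONS

For the hyperbolic PIDE with polynomial data and a single non-local kernel, the Fredholm kernel equations reduce to a Kalman rank condition. They have a closed-form solution and a polynomial inverse whenever they are solvable. For rational data, their well-posedness can be checked exactly, and when it holds the convex design of [1] succeeds at a degree polynomial in the bit size and magnitude of the plant. The same arithmetic argument decides stabilizability of the parabolic plant (4) and the Fattorini–Hautus test for fully actuated constant-coefficient systems.

The method relies on a finite-dimensional invariant space of polynomials. That space is lost when $h_1\neq h_2$ or when the reactivity varies in space, and the exact decision problem is not resolved here in those cases.
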